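\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\F{{\mathcal F}}
\def\J{{\mathcal J}}
\def\U{{\mathcal U}}
\def\T{{\mathcal T}}
\def\fs{{\rm fs}}
\def\dr{{\rm dr}}
\def\pd{{\rm pd}}
\def\ent{\mathop{\rm ent}}
\def\eps{\varepsilon}
\def\done{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Ceiling on Unpredictability\\ for Predictors with a Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Macleod, Pokrovskii and Rachinskii implies that, for any class of predictors obeying four axioms, sums of digits and selections of subsequences raise any positive unpredictability arbitrarily close to $1/2$. They named pushdown automata as a further candidate class. Call a pushdown machine \emph{driven} if a finite automaton chooses its stack moves. For deterministic real-time pushdown predictors, we construct a sequence of unpredictability above $0.23$ which no composition of driven transducers with positive output rate raises above $1/4$. In particular their theorem is false for the class of driven predictors. Conversely, finite state transducers raise any positive pushdown unpredictability above every number less than $\frac12-\frac1{2\log_2(2+\sqrt3)}=0.2368\ldots$ Selection by machines that are not driven is left open.
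\end{abstract}

{\bf Mathematical Subject Classification:} 68Q45, 68Q30, 94A17, 37A20

\section{Introduction}

Can a sequence that is slightly hard to predict always be made nearly as hard as coin tossing? Take a sequence with occasional ones,
\[
000\,001\,000\,010\,000\,000\,001\ldots,
\]
and add the last two digits of each triple mod 2:
\[
0101001\ldots
\]
For independent digits this turns an error rate $p>0$ into $2p(1-p)$, and repetition drives the rate to $1/2$. Yao's XOR lemma \cite{Y} is the counterpart for circuits. Macleod, Pokrovskii and Rachinskii \cite{MPR} give a counterpart for individual sequences. They use the following measure, due to Pokrovskii \cite{P} and, for finite automata, independently to Feder, Merhav and Gutman \cite{FMG}.

\begin{definition}
A predictor $f$ assigns to $a=a_0a_1\ldots\in\{0,1\}^\infty$ guesses $(fa)_i$ depending only on $a_0,\ldots,a_{i-1}$. If a class $\F$ is the union of finite sets $\F_1\subset\F_2\subset\cdots$ of predictors, the unpredictability of $a$ is
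\[
I(a)=I(a;\F)=\lim_{m\to\infty}\limsup_{n\to\infty}\min_{f\in\F_m}\frac1n\sum_{i<n}(fa)_i\oplus a_i .
\]
\end{definition}

The value does not depend on the hierarchy $\F_m$. Write $f_*a$ for the subsequence of those $a_i$ with $(fa)_i=1$. Let $P^0a$, $P^1a$, $P^2a$, $S^1a$, $S^2a$ be the sequences with $i$th digits
\[
a_{3i},\quad a_{3i+2},\quad a_{3i+1},\quad a_{3i}\oplus a_{3i+2},\quad a_{3i+1}\oplus a_{3i+2}.
\]

\begin{theorem}[{\cite[Theorems 5.2 and 7.2]{MPR}}]\label{t:mpr}
Let $\F$ be the class of finite automata, or any other class satisfying the axioms of \cite{MPR}. If $I(a)>0$ and $\gamma>0$, then either one of the five sequences $P^\nu a$, $S^\nu a$ has unpredictability at least $I(a)+\gamma$, or some $f\in\F$ selects a set of positions of upper density at least $I(a)/4$ and has $I(f_*a)\ge\frac12-4\gamma/I(a)$.
\end{theorem}

The first alternative cannot recur for ever, so any positive unpredictability can be raised almost to $1/2$. Section 4 of \cite{MPR} suggests pushdown automata as another class to which the theory might apply. We find that a stack puts a ceiling on this process. Our \emph{operations} include all finite state transducers and all pushdown transducers whose stack moves are chosen by a finite automaton. For deterministic real-time pushdown predictors:
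\begin{enumerate}
\item There is a sequence of unpredictability above $0.23$ from which no operation of positive output rate produces unpredictability above $1/4$.
\item From any sequence of positive unpredictability, and for any $\eps>0$, a finite state operation of positive rate produces unpredictability above $c_*-\eps$, where
\[
c_*=\frac12-\frac1{2\log_2(2+\sqrt3)}=0.2368\ldots
\]
\end{enumerate}

It is known that a stack helps on sequences built from palindromes. Doty and Nichols \cite{DN} used marked palindromes to halve finite state dimension. Carton and Perifel \cite{CP} compressed a normal sequence with a stack. Cifuentes, Figueira, Bendersky and Moroni \cite{CFBM} gave a sequence of finite state unpredictability $1/4$ on which a pushdown predictor errs with frequency at most $1/8$. We borrow the marked palindrome from \cite{DN}. In those works the advantage is on one sequence, and a suitable operation might remove it. Here it must survive every operation, including those that use a stack to combine distant parts of the sequence. To deal with these we use the amenability of the affine group of the line.

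\section{Pushdown predictor hierarchies}

\begin{definition}
A pushdown machine has a finite state set $Q$, an initial state, and a stack. The stack is a left-infinite word over a finite alphabet, initially all blank. On reading a digit the machine pushes one symbol, pops one symbol, or leaves the stack alone. It then changes state and emits a binary word, possibly empty. The move and the pushed symbol depend on the old state and the digit. The new state and the output may also depend on the popped symbol.

The machine is \emph{driven} if its state has a component, the \emph{driver}, which is a finite automaton reading the input, and the choice among the three moves depends only on the driver and the digit.
\end{definition}

The \emph{height} is the number of pushes minus the number of pops. It may be negative. By keeping the top symbols in the state and packing several symbols into one, such a machine simulates any deterministic real-time pushdown automaton. Driven machines correspond to the tinput-driven automata of \cite{KMW}.

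Attaching a guess to each state turns a machine into a predictor. We obtain the classes $\F_\fs\subset\F_\dr\subset\F_\pd$ of finite state, driven and pushdown predictors, and the unpredictabilities
\[
I_\fs\ge I_\dr\ge I_\pd .
\]

The axioms of \cite{MPR} ask that a class contain the constant predictors and those repeating $a_{i-1}$ or $a_{i-2}$, and that it be closed under four constructions:
\begin{enumerate}
\item adding two predictors mod 2;
\item using three predictors in rotation;
\item running a predictor on $P^\nu a$ or $S^\nu a$ while reading $a$;
\item letting one predictor switch between a second, run on $a$, and a third, run on the selected digits.
\end{enumerate}
The usual product construction shows that $\F_\dr$ and $\F_\pd$ satisfy the third axiom. It also gives the other three whenever all but one of the predictors being combined are finite automata. Thus the only thing missing is the ability to run two stacks at once.

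\begin{definition}
An \emph{operation} $T$ is a finite composition of driven machines, each reading the output of the one before. It has \emph{positive rate} on $a$ if
\[
\limsup_{n\to\infty}\frac1n|T(a_0\ldots a_{n-1})|>0.
\]
\end{definition}

The maps $P^\nu$, $S^\nu$ and $f_*$ with $f\in\F_\dr$ are operations, and so is every finite state transducer.

\section{Existence of sequences that cannot be made hard}

Logarithms are to base 2, $H$ is Shannon entropy and $h$ is the binary entropy function. Let $H_L(b;n)$ be the entropy of the empirical distribution of the $n-L+1$ factors of length $L$ in $b_0\ldots b_{n-1}$, and put
\[
\rho(b)=\inf_L\,\limsup_{n\to\infty}\frac{H_L(b;n)}L .
\]
Our main result is the following.

\begin{theorem}\label{t:main}
For every $\eps>0$ there is a sequence $a$ with $\rho(a)\ge1-\eps$ such that
\[
I_\pd(Ta)\le I_\dr(Ta)\le\frac14
\]
for every operation $T$ of positive rate on $a$.
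\end{theorem}

The construction is in Appendices 1 and 2. We first derive its consequences. For these we need to know that $a$ itself is not easy to predict.

\section{Unpredictability relationships for pushdown predictors}

\begin{theorem}\label{t:low}
If $\rho(b)=1-\delta$, then $I_\pd(b)\ge c_*-\delta-\sqrt\delta$.
\end{theorem}

Proof: Fix a pushdown predictor and $n>L\ge2$. Cut $b_0\ldots b_{n-1}$ into blocks of length $L$ in one of the $L$ possible phases, allowing shorter blocks at the two ends. Split each block at a moment of least height into a \emph{descent} followed by an \emph{ascent}. A symbol pushed in a descent is popped in that descent, and an ascent pops only symbols that it has pushed. So the older symbols popped in a descent come from earlier ascents, followed possibly by original blanks.

Suppose an ascent supplies symbols to a later descent. Call the stretch of input from the first to the last of the steps that pushed them a \emph{source}. The digits of the source and the state at its start determine the supplied symbols: they are what the machine adds to the stack on reading it. Sources are disjoint and lie in ascents. Each source either contains the lowest surviving symbol of its ascent or is the deepest source of its descent. Hence there are at most twice as many sources as blocks.

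We describe each full block in two self-delimiting ways.
\begin{enumerate}
\item Give the initial state, the splitting point, the sources of the descent with their starting states, the positions of the errors in the descent, and the digits of the ascent.
\item Give the splitting point, the state there, the digits of the descent, and the positions of the errors in the ascent.
\end{enumerate}
Either description determines the block, by simulation. A set of $k$ errors among $d$ digits costs $dh(k/d)+O(\log L)$ bits. The overhead is $O(\log L)$ bits for each block and each source.

Now average over the full blocks of all phases. Let $t$ be the fraction of digits in ascents, and let $D$, $D'$ be the error frequencies in descents and in ascents. The mean length of either description is at least $H_L(b;n)$. By concavity of $h$,
\[
2t+(1-t)h(D)\ge1-\delta',\qquad (1-t)+th(D')\ge1-\delta',
\]
where $\delta'=1-H_L(b;n)/L+O(L^{-1}\log L)+O(L/n)$. Equivalently,
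\begin{equation}\label{e:two}
(1-t)(2-h(D))\le1+\delta',\qquad t(1-h(D'))\le\delta'.
\end{equation}
Put $\kappa=\log(2+\sqrt3)$. Gibbs' inequality gives
\begin{equation}\label{e:gibbs}
h(D)+\kappa(1-2D)\le\log(2^\kappa+2^{-\kappa})=2,
\end{equation}
and Pinsker's inequality gives $(\frac12-D')^2\le1-h(D')$. With \eqref{e:two} these yield
\[
(1-t)\Big(\frac12-D\Big)\le\frac{1+\delta'}{2\kappa},\qquad t\Big(\frac12-D'\Big)\le\sqrt{\delta'}.
\]
The error frequency on the first $n$ digits is $(1-t)D+tD'+O(L/n)$. It is therefore at least $c_*-\delta'-\sqrt{\delta'}-O(L/n)$. The implied constants are uniform over any finite set of predictors. Let $n\to\infty$ along a sequence attaining $\limsup_n H_L(b;n)$, and then let $L\to\infty$. \done

Appendix 3 shows that $c_*$ is the best constant in this theorem.

\begin{theorem}\label{t:fail}
Let $I$ be $I_\dr$ or $I_\pd$. For every $\gamma>0$ there is a sequence $b$ with $I(b)>0.23$ such that
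\begin{itemize}
\item all five sequences $P^\nu b$, $S^\nu b$ have unpredictability less than $I(b)+\gamma$;
\item $I(f_*b)\le1/4$ whenever $f\in\F_\dr$ selects a set of positive upper density.
\end{itemize}
In particular, the conclusion of Theorem \ref{t:mpr} is false for the class $\F_\dr$.
\end{theorem}

Proof: Take $a$ from Theorem \ref{t:main}, with $\eps$ so small that Theorem \ref{t:low} gives $I(a)>0.23$. Let $s$ be the supremum of $I(Ra)$ over finite compositions $R$ of the maps $P^\nu$, $S^\nu$, including the identity. Choose $b=Ra$ with $I(b)>\max(0.23,s-\gamma)$. This gives the first assertion. If $f$ is as in the second, then $f_*\circ R$ has positive rate on $a$, and Theorem \ref{t:main} applies. Finally, $\frac12-4\gamma/I(b)>\frac14$ for $\gamma=0.01$. \done

Since $\gamma$ is arbitrary, no change of the constants in Theorem \ref{t:mpr} would repair it for this class.

\subsection{The ceiling}

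We now locate the number which takes the place of $1/2$.

\begin{theorem}\label{t:ceiling}
Let $I$ be $I_\dr$ or $I_\pd$. Then
\[
c_*\le\inf_{a:\,I(a)>0}\ \sup_T I(Ta)\le\frac14,
\]
where $T$ ranges over the operations of positive rate on $a$. The same bounds hold if $T$ is also required to be finite state.
\end{theorem}

Proof: The upper bound follows from Theorems \ref{t:main} and \ref{t:low}. For the lower bound, let $I(a)>0$, so that $I_\fs(a)>0$. As in the last proof, choose $b=Ra$ with $I_\fs(b)\ge I_\fs(a)$ for which the first alternative of Theorem \ref{t:mpr} fails in the class $\F_\fs$. The second alternative gives a finite state operation $T$ of positive rate with $I_\fs(Ta)\ge\frac12-4\gamma/I_\fs(a)$.

Next we use the inequality $\rho\ge2I_\fs$ of \cite{FMG}. (By the chain rule, some digit of a random factor of length $L$ has entropy at most $H_L/L$ given the earlier digits, and $\min(x,1-x)\le h(x)/2$.) It gives $\rho(Ta)\ge1-8\gamma/I_\fs(a)$. Apply Theorem \ref{t:low} and let $\gamma\to0$. \done

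We have not closed the gap between $0.2368\ldots$ and $0.25$. Nor do we decide whether Theorem \ref{t:mpr} holds for the whole class $\F_\pd$. By Theorem \ref{t:fail}, it could hold only by means of selectors that are not driven.

\section{Appendix 1: Proof of Theorem \ref{t:main}}

The sequence will be a concatenation of high powers of words $w_1,w_2,\ldots$ We treat the operations one at a time. For each we restrict the form of the later $w_k$, at a small cost in entropy, so that its output consists of marked palindromes of blocks.

\subsection{Patterns}

All alphabets are finite. For a word $v$, let $v^+=v$ and let $v^-$ be its reversal. A \emph{pass} from $A$ to $X$ is a map $v\mapsto g(v^+)$ or $v\mapsto g(v^-)$, where $g:A\to X^\ell$ is applied letter by letter. We call $\ell\ge0$ its \emph{width}, and call the pass constant if $g$ is constant. A \emph{pattern} from $A$ to $X$ is a map
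\[
W(v)=c_0\,g_1(v^\pm)\,c_1\cdots g_r(v^\pm)\,c_r,\qquad v\in A^*,
\]
with fixed passes and fixed words $c_i$. It is \emph{binary} if $X=\{0,1\}$. A composition $W\circ V$ of patterns is a pattern, and we say that $V$ has been \emph{substituted} into $W$. If the widths $\ell_i$ are not all zero, put
\[
\ent W=\sum_iH(g_i(\alpha))\Big/\sum_i\ell_i,\qquad\alpha\mbox{ uniform on }A.
\]

Let $v$ be a long prefix of a normal sequence over $A$. The distribution of the factors of length $L$ in $W(v)$ tends to that of a mixture of stationary processes. Their entropy rates are $H(g_i(\alpha))/\ell_i$ and their weights are proportional to $\ell_i$. By concavity,
\begin{equation}\label{e:ent}
\mbox{the limiting distribution has entropy at least }L\ent W.
\end{equation}

We say that there are \emph{nearly full} patterns $V$ into $A$ with a given property if $\ent V$ can be taken arbitrarily close to $\log|A|$. The next lemma shows that substituting them costs arbitrarily little entropy, and that finitely many such substitutions may be made in turn.

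\begin{lemma}\label{l:ent}
Let $W$ be a pattern from $A$ with positive total width. Then $\ent(W\circ V)\ge\ent W-o(1)$ as $\ent V\to\log|A|$.
\end{lemma}

Proof: Let $X^j$ be the image of a uniform letter under the $j$th pass of $V$. These words have $m$ letters in all; let $\xi$ be one of them chosen at random. Then $H(\xi)\ge\ent V$, so the law of $\xi$ tends to the uniform law. For a pass $g$ of $W$, subadditivity and concavity of conditional entropy give
\[
\frac1m\sum_jH(g(X^j))=\ent V-\frac1m\sum_jH(X^j\mid g(X^j))\ge\ent V-H(\xi\mid g(\xi)).
\]
The right side tends to $H(g(\alpha))$. Sum over the passes of $W$. \done

Write $u^\infty=uuu\ldots$, which is empty if $u$ is. An operation $T$ \emph{respects} a binary pattern $W$ if there is a finite set $\U$ of binary patterns such that, for all words $x$ and $v$,
\begin{equation}\label{e:resp}
T(x\,W(v)^\infty)=y\,U(v)^\infty\quad\mbox{for some word $y$ and some $U\in\U$.}
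\end{equation}
In that case $T$ also respects every $W\circ V$. The following lemma is proved in Appendix 2.

\begin{lemma}\label{l:closure}
For every operation $T$ and binary pattern $W$ there are nearly full $V$ such that $T$ respects $W\circ V$.
\end{lemma}

\subsection{Palindromes}

A \emph{panel} is a finite set $\mathcal E$ of predictors, called experts, obtained by attaching different guesses to the states of one driven machine. A position of a sequence is \emph{$K$-covered} if some expert was right at each of the $K$ preceding positions.

\begin{lemma}\label{l:panel}
Suppose that, for some panel and every $K$, the positions of $b$ which are not $K$-covered have upper density at most $1/2$. Then $I_\dr(b)\le1/4$.
\end{lemma}

Proof: For $c=0,1$, let $f^c$ follow the first expert whose last $K$ guesses were right, and guess $c$ if there is none. Both predictors are driven. Each makes at most $|\mathcal E|n/K$ errors at covered positions among the first $n$. For every $n$, one of them errs at no more than half of the remaining positions. Hence $I_\dr(b)\le\frac14+|\mathcal E|/K$ for all $K$. \done

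\begin{lemma}\label{l:fold}
Let $\U$ be a finite set of binary patterns from $A$. There are nearly full $V$, each with a panel, such that for every $K$ there is a constant $C$ with the following property. Let $u=U(V(v))$ with $U\in\U$ and $v$ non-empty. Wherever a factor of $u^\infty$ of length $n$ occurs in a sequence, at most
\[
\Big(\frac12+\frac C{|v|}\Big)n+2|u|+C
\]
of its positions are not $K$-covered.
\end{lemma}

Proof: Let $M\ge1$ be a common multiple of the positive widths in $\U$. Let $\beta$ be the concatenation of the words $\alpha_1^M\alpha_2^M$ over all $\alpha_1,\alpha_2\in A$, and fix $o\in A$. The new alphabet is $A^L$, with $L$ large. For $\alpha\in A^L$ put $\theta(\alpha)=\alpha\beta$. Set
\[
\Lambda=M(L+|\beta|),\qquad R_1=2\Lambda+M,\qquad\Lambda'=MR_1+2\Lambda,\qquad R_2=\Lambda'+M,
\]
\[
V(v)=o^{R_2}\,\theta(v)\,o^{R_1}\,\theta(v^-)\,o^{R_2}.
\]
Then $\ent V\to\log|A|$ as $L\to\infty$. A non-constant pass $g$, of either direction, turns $V(v)$ into
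\begin{equation}\label{e:fold}
g(o)^{R_2}\,G(v)\,g(o)^{R_1}\,G(v^-)\,g(o)^{R_2},
\end{equation}
where the blocks $G(\alpha)=g((\alpha\beta)^\pm)$ have a common length $\lambda\le\Lambda$.

Call a digit a \emph{break} if it differs from the digit $M$ places earlier, and call its distance from the previous break its \emph{gap}. (The first break has infinite gap.) Because of $\beta$, every block contains a break. In a power of $g(o)$, only the first $M$ digits can be breaks. So in \eqref{e:fold} the first break of $G(v)$ has gap greater than $\Lambda'$, and the first break of $G(v^-)$ has gap in $[2\Lambda,\Lambda']$. All other breaks from the start of $G(v)$ to the end of $G(v^-)$ have gaps less than $2\Lambda$.

The driver enters push mode after a gap greater than $\Lambda'$ and pop mode after a gap in $[2\Lambda,\Lambda']$. In push mode the machine pushes every digit it reads. In pop mode it pops one symbol per digit. Its state holds the time modulo $\Lambda!$ and $3B$ registers: the last $B$ digits read, the last $B$ symbols popped, and the top $B$ symbols of the stack. Keeping these top symbols in the state does not alter the moves. There is one expert for each map from residues modulo $\Lambda!$ to registers. It guesses the content of the indicated register, reading a blank as 0.

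Let $t$ be the time at which the machine turns to pop mode in $G(v^-)$. The digit at a position $m$ of $G(v^-)$ equals the digit at the corresponding position $m'$ of the mirror block in $G(v)$. At time $m>t$ the top of the stack is the digit from position $2t-m$, up to a fixed shift. The difference $m'-(2t-m)$ is bounded independently of $v$ and depends only on $m$ modulo $\lambda$. So if $B$ is a large enough constant, one expert is right on all of $G(v^-)$ except possibly its first and last blocks.

On the output of a constant pass, the expert which copies the digit $M$ places back is right after the first $M$ digits. Therefore a complete copy of $u$ has at most $|u|/2+C$ uncovered positions. If $U$ has a pass of positive width, then $|u|\ge|v|$. The bound follows, the term $2|u|$ accounting for incomplete copies. Otherwise $u$ is one of finitely many fixed words. Taking $B\ge|u|$, the expert which copies the digit $|u|$ places back leaves at most $B+K$ positions uncovered. \done

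\subsection{Powers of words}

We shall often use the fact that the $p$th power of a self-map of a set with at most $q$ elements is idempotent when $p=q!$.

\begin{lemma}\label{l:per}
Let a driven machine with $p=|Q|!$ read $xw^\infty$, and put $\hat w=w^{p^2}$. There is a $\nu$ such that, after $x\hat w^{\nu+n}$, the state and the output on the next copy of $\hat w$ are independent of $n\ge0$, and the stack is $\sigma s^n\sigma'$ with $\sigma,s,\sigma'$ fixed. The word $s$ is non-empty exactly when these copies of $\hat w$ increase the height.
\end{lemma}

Proof: After the first copy of $w^p$, the driver begins all copies of $w^p$ in the same state. They therefore cause the same moves, with net change of height $d$. Mark in each copy the first moment at which the height is least in that copy.

If $d\ge0$, the symbols present at a marked moment are never popped. If $d<0$, late marked moments are record lows, so the stack is then blank. In both cases the state at a late marked moment determines the state at the next one and the output in between. For $d\ge0$ it also determines the $d$ symbols added. These states eventually repeat with period dividing $p$. \done

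A \emph{schedule} is a sequence of pairs of words $(x_k,w_k)$. Its \emph{realisations} are
\[
x_1w_1^{n_1}x_2w_2^{n_2}\ldots,\qquad n_k\ge0,
\]
and we call $x_kw_k^{n_k}$ the $k$th stage. To \emph{refine} a schedule is to restrict each $n_k$ to a set $\{\nu_k+p_kn:n\ge0\}$, with $p_k>0$ for infinitely many $k$ and $p_k=0$ for the rest. Collecting the fixed factors gives a new schedule, whose repeated words are powers of a subsequence of the $w_k$.

\begin{lemma}\label{l:sched}
For any operation $T$, any schedule has a refinement $(x_k,w_k)$ with the following property. There are words $y_k,u_k$ such that, in every realisation, $T$ emits $y_k$ while reading $x_k$ and emits $u_k$ while reading each copy of $w_k$.
\end{lemma}

Proof: The outputs form the schedule $(y_k,u_k)$ with the same exponents, so by induction it suffices to treat one machine. Restrict all exponents to positive multiples of $p^2$. In the new schedule, the state of the driver at the start of each stage is independent of the exponents, and each copy of $w_k$ changes the height by a fixed amount $d_k$. By setting some exponents to zero, arrange that all $d_k\le0$ or that all $d_k>0$.

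In the first case impose lower bounds on $n_1,n_2,\ldots$ in turn, as given by Lemma \ref{l:per}. The state and the stack at the end of each stage are then independent of the exponents, and the outputs are as required.

In the second case, stage $k$ can pop only the top $e_k=|x_k|+|w_k|$ of the symbols present at its start. Suppose these symbols and the starting state are independent of the exponents. Lemma \ref{l:per} applies with $s$ non-empty. So for $n_k\ge\nu+e_{k+1}$ the outputs are as required, and the final state and top $e_{k+1}$ symbols are again independent of the exponents. \done

\subsection{Construction of the sequence}

Assume $\eps<1$ and list the operations as $T_1,T_2,\ldots$ Let $W_0$ be the identity pattern on $\{0,1\}$. Given $W_{j-1}$, use Lemma \ref{l:closure} to find $V_j'$ such that $T_j$ respects $W_{j-1}\circ V_j'$, with output patterns $\U_j$. Apply Lemma \ref{l:fold} to $\U_j$ to obtain $V_j$ and a panel. Put $W_j=W_{j-1}\circ V_j'\circ V_j$. By Lemma \ref{l:ent} we can keep $\ent W_j>1-\eps$ for all $j$.

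By \eqref{e:ent}, there is a word $w_k=W_k(v_k)$, with $|v_k|\ge k$, such that for each $L\le k$ the factors of length $L$ in $w_k^\infty$ have entropy at least $(1-\eps)L$. For every $j\le k$ we have $w_k=W_j(v)$ for some $v$ with $|v|\ge k$.

Start from the schedule with these $w_k$ and empty $x_k$, and refine it for $j=1,2,\ldots$ in turn. At step $j$, first arrange that only powers of $w_k$ with $k\ge j$ remain as repeated words. Then apply Lemma \ref{l:sched} to $T_j$. By setting some exponents to zero, make the output words $u_i$ all empty or all non-empty.

If they are empty, require $n_i\ge i\sum_{l\le i+1}|y_l|$. Then $T_j$ has rate zero on every realisation.

If they are non-empty, \eqref{e:resp} shows that all powers of $u_i$ are factors of $\tilde u_i^\infty$, where $\tilde u_i=U(V_j(v))$ is non-empty, $U\in\U_j$ and $|v|\ge i$. Require
\[
n_i\ge i\sum_{l\le i+1}(|y_l|+|\tilde u_l|).
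\]
Fix $K$, and consider a prefix of the output of length $n$ ending in stage $i+1$. Then $n\ge n_i$. Apply Lemma \ref{l:fold} to each stage. The words $y_l$ and the terms $2|\tilde u_l|+C$ contribute $O(n/i)$ uncovered positions. The main terms contribute at most $(\frac12+o(1))n$, since $C/l\to0$. By Lemma \ref{l:panel}, the output has $I_\dr\le1/4$ on every realisation.

To finish step $j$, fix the first free exponent. Take it so large that the prefix ending with that stage has length at least $j$, and its factors of each length $L\le j$ have entropy at least $(1-\eps-1/j)L$.

Every exponent is eventually fixed. The resulting sequence $a$ is a realisation of all the schedules, and $\rho(a)\ge1-\eps$. This proves Theorem \ref{t:main}. \done

\section{Appendix 2: Proof of Lemma \ref{l:closure}}

We need two preliminary facts. The first is a standard use of idempotents, and it already suffices for finite state operations.

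\begin{lemma}\label{l:reg}
Let finitely many finite state transducers be given, each reading words over $A$ in a prescribed direction. There are nearly full patterns $V(v)=o\,v\,o$, with alphabet $A'\subset A^L$ and $o\in A'$, such that the following holds for every transducer and initial state. After the first $o$ has been read, every letter of $A'$ returns the transducer to the same state, and all letters produce outputs of the same length. In particular the output is a pattern in $v$ with one pass.
\end{lemma}

Proof: For a word of length $m$, record the final state and the output length for each transducer and initial state. The number of records is polynomial in $m$. Let $A_0\subset A^m$ be a largest class with the same record, so that $\log|A_0|=m\log|A|-O(\log m)$. Take $A'=A_0^{q!}$, where $q$ bounds the numbers of states. \done

A driven machine can push during one pass and pop at a different speed during another. It then combines the letter of $v$ at relative position $x$ with the letter at position $\tau(x)$, where $\tau$ is affine. The second fact lets us line up all these pairs of positions at once.

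We use the following theorem of Connes, Feldman and Weiss \cite{CFW}. \emph{Let a countable amenable group act on $\mathbb R$ by Borel bijections preserving Lebesgue null sets. Off an invariant null set, the orbit relation is an increasing union of Borel equivalence relations $\sim_n$ with finite classes.}

\begin{lemma}\label{l:tower}
Let $\T$ be a finite set of invertible affine maps with rational coefficients, let $Z\subset\mathbb Q$ be finite, and let $\eta>0$. There is a finite family $\J$ of disjoint oriented closed intervals in $[0,1]\setminus Z$, with rational ends and total length greater than $1-\eta$, with the following property. For $\tau\in\T$ and $J,J'\in\J$, either $\tau J\cap J'=\emptyset$, or $\tau$ maps $J$ onto $J'$ and carries the orientation of $J$ to that of $J'$.
\end{lemma}

Proof: Assume $\T$ is closed under inverses. The group $G$ that it generates is countable and solvable, hence amenable. It acts freely on the irrationals. Form a graph by joining $x$ to $\tau x$ for $\tau\in\T$.

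For almost every $x$ we have $x\sim_n\tau x$ for all $\tau\in\T$ once $n$ is large. So there are $n$, $m$ and a compact set $X\subset(0,1)$ of irrationals, of measure greater than $1-\eta$, on which this holds and on which the $\sim_n$-classes have at most $m$ points. The components of the graph induced on $X$ then have at most $m$ points.

There are finitely many sets $\Phi\subset G$ with $m+1$ elements which contain the identity and are connected under $g\mapsto\tau g$. By freeness, $\bigcap_{g\in\Phi}g^{-1}X=\emptyset$ for each of them. By compactness the same holds with $X$ replaced by a finite union $O$ of closed rational intervals, $X\subset O\subset[0,1]$. A tree on $m+1$ points of $O$ would lift to such a $\Phi$. Thus the graph induced on $O$ also has finite components.

Let $F$ be the union of those components which meet $Z\cup\partial O\cup\T(\partial O)$. It is a finite set of rationals. Call the open intervals making up $O\setminus F$ cells. If $Y$ is a cell, $\tau Y$ misses $\partial O$, so it lies outside $O$ or inside $O$. In the latter case it misses $F$ and lies in a cell $Y'$. The same argument for $\tau^{-1}$ gives $\tau Y=Y'$.

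Bisect every cell and orient both halves towards its midpoint. Shrink each half about its own centre by one rational factor slightly less than 1, and take closures. Affine bijections between cells preserve this construction. \done

We now prove Lemma \ref{l:closure}. It suffices to treat one driven machine. Indeed, once the first machine of a composition respects the pattern, we make substitutions for the second machine and each of the finitely many output patterns in turn, and so on. Put $p=|Q|!$. Below, ``bounded'' means bounded independently of the words $x$ and $v$ in \eqref{e:resp}.

\medskip
{\bf Step 1: the height.} Apply Lemma \ref{l:reg} to the transducers which run the driver through a pass of $W$ and emit one symbol for each push, or one for each pop. Call the new pattern and alphabet $W$ and $A$ again. Now the action of $W(v)$ on the driver is independent of $v$. Given the driver's starting state, all letters within a pass change the height by the same amount.

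On input $xW(v)^\infty$, the driver begins all copies of $W(v)^p$ but the first in the same state. Call these copies \emph{periods}. There are finitely many possible states. We carry out the analysis for each and unite the finite sets that result.

Let $N=|v|$, and number the boundaries of the letters of $v$ by $0,\ldots,N$. At boundary $k$ in pass $i$ of a period, or of the preceding period, the height relative to the start of the period is
\begin{equation}\label{e:height}
N\lambda_i(k/N)+e_i .
\end{equation}
Here $\lambda_i$ is affine with integer coefficients, and $\lambda_i,e_i$ are independent of $v$. Joining the graphs of the $\lambda_i$ in the order and direction of reading gives a continuous path, the \emph{profile}. Extend it to all periods, each being a vertical translate of the last. Its \emph{corners} are the ends of passes. Each pass is rising, flat or falling.

Choose $B$ at least as large as every width. At a letter boundary, call the state together with the top $B$ stack symbols the \emph{memory}. Reading one letter cannot pop anything below the memory. In a flat pass the machine is thus a finite state transducer whose state is the memory. In a rising pass it is such a transducer which also \emph{deposits} a fixed number of symbols per letter below the memory. In a falling pass it \emph{fetches} a fixed number per letter into the memory.

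\medskip
{\bf Step 2: the fetched symbols.} From a point $z\in(0,1)$ of a falling pass $i$, look back along the profile for the last earlier point at level $\lambda_i(z)$. If there is none within one period's length, then the profile descends from period to period and there is none at all.

Cut $[0,1]$ at the points $z$ for which $\lambda_i(z)$ is the level of a corner in this period or the preceding one. On the interior of each resulting interval $Y$, one of two cases holds.
\begin{enumerate}
\item[(a)] There is no earlier point at level $\lambda_i(z)$.
\item[(b)] The last such point lies in a fixed rising pass $i'$, at position $\tau(z)$, where $\tau=\lambda_{i'}^{-1}\circ\lambda_i$.
\end{enumerate}
Consider a symbol fetched at a position of $NY$ whose distance from both ends exceeds a sufficiently large constant. In case (a), \eqref{e:height} shows that in late periods its place in the stack has never been reached, so it is blank. In case (b), a symbol was deposited at that place during pass $i'$. All corners in between are at least as high as the top of $\lambda_i(Y)$. By \eqref{e:height}, that symbol has stayed below the memory since, and so it is the symbol fetched.

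\medskip
{\bf Step 3: lining up the passes.} Apply Lemma \ref{l:tower} to all the maps $\tau$, with $Z$ containing the ends of all the intervals $Y$ and $\tau Y$. Call an oriented rational interval \emph{tame} if it belongs to $\J$, with the same orientation, or if its interior meets no member of $\J$.

Cut each $Y$ at the ends of the members of $\J$ and, in case (b), at their preimages under $\tau$. By Lemma \ref{l:tower} and the choice of $Z$, a piece $E$ which lies in a member of $\J$ equals that member, and the same is true of $\tau E$. When both are members their orientations agree. So the pieces can be oriented in such a way that $E$ is tame and, in case (b), so is $\tau E$ with the transported orientation. Cut the rising and flat passes into tame pieces too. The part of a pass over one piece is a \emph{window}.

Let $\Delta$ be a common denominator of the ends of all these intervals, and take the new alphabet
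\[
A'=\prod_{J\in\J}A^{\Delta|J|}.
\]
For a word $v'$ over $A'$ define a word $v$ of length $N=\Delta|v'|$ as follows. Over $NJ$, write the $J$-components of the letters of $v'$, ordered along the orientation of $J$. Fill all other positions with one fixed letter. The map $v'\mapsto v$ is a pattern of entropy $\log|A|\sum_J|J|$, so it is nearly full.

For a tame interval $E$, divide $NE$ into $|v'|$ equal blocks, numbered along the orientation. The $t$th block of $v$ is then a fixed function of the $t$th letter of $v'$. In case (b), $\tau$ carries block $t$ over $E$ to block $t$ over $\tau E$.

\medskip
{\bf Step 4: the output.} In a rising or flat window, the output is produced by a finite state transducer reading $v'$ in one direction. So is the word deposited over $\tau E$ in pass $i'$. Apply Lemma \ref{l:reg} to all these transducers, substituting $v'=o\,v''o$, and merge the blocks accordingly. Each of these words is now one of finitely many patterns in $v''$, the choice depending on the initial memory. In particular, the deposit in the block of a letter of $v''$ is a function of that letter, taken from a finite list of functions.

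Consider a falling window of type (b). By \eqref{e:height}, block $t$ fetches from the places at which block $t$ over $\tau E$ deposits, shifted by the constant $e_i-e_{i'}$. Leave out a bounded number of blocks at each end. By Step 2, the word fetched in each remaining block $t$ is a function of the letters of $v''$ at bounded distance from $t$. This function is the same throughout the window and comes from a finite list. In type (a) the same holds with a constant function.

Pad $v''$ at both ends with a bounded number of fixed letters, to absorb the exceptional blocks. Apart from words of bounded length at its ends, the output of each falling window is now produced by one of finitely many finite state transducers. Such a transducer keeps the memory and the last few letters, and simulates the blocks with a bounded delay. Apply Lemma \ref{l:reg} once more, to these transducers.

After these nearly full substitutions, the output in each late period is a concatenation of a bounded number of passes from a finite list and of words of bounded length. The output in $p$ consecutive late periods is therefore the value of one of finitely many patterns. By Lemma \ref{l:per} it repeats for ever. This is \eqref{e:resp}. \done

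\section{Appendix 3: The constant in Theorem \ref{t:low}}

Exact palindromes give the error rate $1/4$. A stack does slightly better when the first part is a lossy compression of the second.

\begin{theorem}
For every $\eps>0$ there is a sequence $b$ with $\rho(b)>1-\eps$ and $I_\dr(b)<c_*+\eps$.
\end{theorem}

Proof: Let $D=(2-\sqrt3)/4$, which gives equality in \eqref{e:gibbs}. Let $\mathcal B$ be the Hamming ball of radius $Dm$ about zero in $\{0,1\}^m$. There is a linear code $\mathcal C$ of dimension $k=(1-h(D))m+o(m)$ with $\mathcal C\oplus\mathcal B=\{0,1\}^m$; see \cite{C}. (If $\mathcal C\oplus\mathcal B$ misses a fraction $\mu$ of the cube, adjoining a suitable generator reduces this to at most $\mu^2$.)

Choose a representative in $\mathcal B$ for each coset of $\mathcal C$. Let $\phi(\alpha)\in\{0,1\}^k$ be the coordinates of the codeword obtained by adding to $\alpha\in\{0,1\}^m$ its representative. If $\alpha$ is uniform, so is $\phi(\alpha)$. Put
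\[
g_0(\alpha)=0\,\phi(\alpha),\qquad g_1(\alpha)=1\,\alpha,\qquad W(v)=g_0(v)\,g_1(v^-).
\]
Let $b=W(v_1)W(v_2)\ldots$, where $v_N$ is the prefix of length $N$ of a normal sequence over $\{0,1\}^m$. By \eqref{e:ent}, $\rho(b)\ge(k+m)/(k+m+2)$.

A driver can parse $b$ by the leading digits of the blocks. After a leading 0 the machine guesses a constant, and pushes $\phi(\alpha)$ as one symbol. After a leading 1 it pops and guesses the corresponding codeword, making at most $Dm$ errors. The word $W(v_N)$ is negligible in length compared with what precedes it. Taking the better constant for each prefix, we obtain
\[
I_\dr(b)\le\frac{2+k/2+Dm}{k+m+2}.
\]
As $m\to\infty$, the right side tends to $\frac12-(\frac12-D)/(2-h(D))=c_*$. \done

\begin{thebibliography}{99}

\bibitem{CP} O. Carton and S. Perifel, Deterministic pushdown automata can compress some normal sequences, arXiv:2205.00734.

\bibitem{CFBM} S. Cifuentes, S. Figueira, A. Bendersky and M. Moroni, Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences, arXiv:2612.03834.

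\bibitem{C} G. Cohen, A nonconstructive upper bound on covering radius, \emph{IEEE Trans. Inform. Theory} 29 (1983), 352--353.

\bibitem{CFW} A. Connes, J. Feldman and B. Weiss, An amenable equivalence relation is generated by a single transformation, \emph{Ergodic Theory Dynam. Systems} 1 (1981), 431--450.

\bibitem{DN} D. Doty and J. Nichols, Pushdown dimension, \emph{Theoret. Comput. Sci.} 381 (2007), 105--123.

\bibitem{FMG} M. Feder, N. Merhav and M. Gutman, Universal prediction of individual sequences, \emph{IEEE Trans. Inform. Theory} 38 (1992), 1258--1270.

\bibitem{KMW} M. Kutrib, A. Malcher and M. Wendlandt, Tinput-driven pushdown automata, in \emph{Machines, Computations, and Universality (MCU 2015)}, Springer, 2015.

\bibitem{MPR} F. Macleod, A. Pokrovskii and D. Rachinskii, Universal relationships in measures of unpredictability, arXiv:0904.2014.

\bibitem{P} A. V. Pokrovskii, Measures of unpredictability of binary sequences, \emph{Dokl. Akad. Nauk SSSR} 307 (1989), 300--303.

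\bibitem{Y} A. C. Yao, Theory and applications of trapdoor functions, in \emph{Proc. 23rd IEEE Symposium on Foundations of Computer Science}, 1982, 80--91.

\end{thebibliography}

\end{document}
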